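# One-Sketch-for-All Below the Statistical Dimension: How Many Linear Measurements a Gaussian Kernel Matrix Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2021a) proposed storing one set of quantized random projections and deriving Gaussian kernel features from it for any bandwidth chosen later. Their analysis is entrywise, and leaves open how many projections preserve kernel learning. Known spectral guarantees for kernel features are governed by the statistical dimension, which for $n$ distinct points and ridge $\lambda$ tends to $n/(1+\lambda)$ as the bandwidth shrinks.

We show that the number of projections is governed by a different, local quantity, the *jet dimension* $J^*$. For any $n$ points and $0<\lambda\le n$, with high probability $\tilde O((1+J^*)/\epsilon^2)$ Gaussian projections preserve the regularized kernel matrix within a factor $1\pm\epsilon$, at all bandwidths simultaneously. Conversely, for every dataset with $J^*\ge1$ and for $\epsilon$ below an inverse polylogarithm, any linear sketch with any decoder needs $\Omega(J^*/\epsilon^2)$ measurements in a local minimax sense. The hard instance is a small random distortion of the dataset together with one translate.

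The jet dimension is $\tilde O(m^2)$ in an $m$-dimensional subspace, polylogarithmic on a fixed analytic patch, and $\tilde O((n/\lambda)^{m/(m+2)})$ in doubling dimension $m$. For bounded data and bandwidths bounded below, logarithmically many bits per projection suffice.

## 1 Introduction

Given data $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and a tuning parameter $\gamma>0$, write $t=\gamma^2$. The Gaussian kernel matrix and its regularized version are

$$K_t=\big(e^{-t\|x_i-x_j\|^2/2}\big)_{i,j},\qquad M_t=K_t+\lambda I .$$

Random Fourier features (RFF) (Rahimi and Recht, 2007) rest on the identity

$$e^{-\gamma^2\|x-y\|^2/2}=\mathbb E\cos(\gamma\langle w,x-y\rangle),\qquad w\sim N(0,I_d).$$

Here $\gamma$ enters only after the random projection (RP). Li and Li (2021a) turned this into a storage scheme, called one-sketch-for-all: keep $k$ quantized projections per point, discard the data, and choose $\gamma$ afterwards. They bounded the bias and the uniform entrywise error of the resulting estimator.

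This paper addresses the question underneath that scheme. *How many linear measurements per point must be kept so that the kernel matrix can be recovered spectrally for every $\gamma\le\Gamma$, where possibly $\Gamma=\infty$?* We answer it through an explicit number $J^*$ that depends on $X$, $\lambda$ and $\Gamma$ (Definition 1). Below, $0<\lambda\le n$ and $L$ is a logarithmic factor.

- **Upper bound (Theorem 1).** For every dataset, $O((1+J^*)L^4/\epsilon^2)$ Gaussian projections suffice. No bound on the radius or the ambient dimension is needed.
- **Lower bound (Theorem 2).** Suppose $J^*\ge1$ and $\epsilon\le c/L^2$. On a random distortion of $X$ and one translate, root mean square error $\epsilon$ requires $\Omega(J^*/\epsilon^2)$ measurements. This holds for every linear sketch and every decoder, even one that knows $X$.
- **Locality (Proposition 2).** Up to a factor $O(L^2)$ and an additive constant, $J^*$ is at most the largest statistical dimension of the data in a *single ball* whose radius is $O(\sqrt L)$ bandwidths. It can be far smaller than the statistical dimension of the whole dataset.

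### 1.1 Practical significance

A spectral guarantee covers labels that arrive after the data are gone. If $(1-\epsilon)M_t\preceq\tilde K_t+\lambda I\preceq(1+\epsilon)M_t$, then for every label vector $y$ the kernel ridge regression fits $\hat y=y-\lambda M_t^{-1}y$ and $\tilde y=y-\lambda(\tilde K_t+\lambda I)^{-1}y$ satisfy

$$\|\tilde y-\hat y\|^2\le\Big(\frac{\epsilon}{1-\epsilon}\Big)^2\lambda y^TM_t^{-1}y .$$

The last factor $\lambda y^TM_t^{-1}y$ is the optimal value of the regression objective.

The stored sketch can also be much smaller than any set of features tuned to one $\gamma$. Take $n$ distinct points on a fixed analytic arc, with $\lambda=1$ and $\epsilon=1/4$. For large $\gamma$ we have $K_t\approx I$, so every spectrally accurate feature map needs $n$ coordinates. Yet $\mathrm{polylog}(n)$ projections serve all $\gamma$ at once.

## 2 Backgrounds: Spectral Approximation from Sketches

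**Earlier work.** The statistical dimension is $s_\lambda(K)=\operatorname{tr}K(K+\lambda I)^{-1}$. Avron et al. (2017) showed that classical RFF can need order $n/\lambda$ features for a spectral approximation. This applies to the unquantized version of the scheme of Li and Li (2021a), which uses one frequency per stored projection. Quantized features for a fixed $\gamma$ were studied by Zhang et al. (2019) and Li and Li (2021b).

Feature counts near $s_\lambda$ are attained by data-dependent Nyström sampling (Musco and Musco, 2017). Oblivious maps attain them for one-dimensional data (Erdélyi et al., 2020), and in high dimension up to a polynomial in $\gamma$ times the radius (Ahle et al., 2020). All these results fix the bandwidth first.

Chen and Phillips (2017) and Dutta and Dutta (2026, 2027) obtain feature counts governed by intrinsic dimension for pairwise kernel distances. Such guarantees do not give relative control of the spectrum. Sao (2026) studies the limits of recovering distances from linear sketches in Gaussian models.

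**Notation.** Throughout, $0<\lambda\le n$, $\epsilon,\delta\in(0,1/2]$, and

$$L=\log\frac{8n^2}{\lambda\epsilon\delta}.$$

In statements without $\epsilon$ and $\delta$, both are $1/2$. Thus $L\ge3$, and each of $n$, $1/\lambda$, $1+n/\lambda$, $1/\epsilon$, $1/\delta$ is at most $e^L$. The letters $c,C$ denote positive absolute constants.

For $N\succ0$ put $\|A\|_N=\|N^{-1/2}AN^{-1/2}\|$. The entrywise product is $\circ$. For $u\in\mathbb R^d$ let $\Delta_u=(\langle u,x_i-x_j\rangle)_{i,j}$. We write $\Delta_a=\Delta_{e_a}$ and $|\Delta|^2=(\|x_i-x_j\|^2)_{i,j}$. Functions of these matrices act entrywise.

**Tools.** We use three published inequalities. All matrices in them are Hermitian of size $n$.

1. *Gaussian series* (Tropp, 2012). For independent standard Gaussians $\xi_a$,
$$P\Big(\Big\|\sum_a\xi_aA_a\Big\|\ge r\Big)\le2n\exp\Big(-\frac{r^2}{2\|\sum_aA_a^2\|}\Big).\tag{1}$$
2. *Matrix Freedman inequality* (Tropp, 2011). If martingale differences satisfy $\|Y_j\|\le R$ and $\sum_j\mathbb E_{j-1}Y_j^2\preceq\sigma^2I$, then
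$$P\Big(\max_j\Big\|\sum_{l\le j}Y_l\Big\|\ge r\Big)\le2n\exp\Big(-\frac{r^2}{2\sigma^2+2Rr/3}\Big).\tag{2}$$
3. *Hypercontractivity* (Nelson, 1973). If $\Pi_q$ is the projection onto Hermite degree $q$ in Gaussian space and $1<p\le2$, then
$$\|\Pi_qf\|_2\le(p-1)^{-q/2}\|f\|_p.\tag{3}$$

## 3 The Scheme and the Jet Dimension

The scheme has three steps.

1. Draw $G\in\mathbb R^{k\times d}$ with independent $N(0,1)$ entries, and compute $\tilde x_i=Gx_i/\sqrt k$.
2. Quantize and store the $\tilde x_i$.
3. For any requested $\gamma$, use the Gaussian kernel of the stored vectors.

Before quantization, the estimate is

$$\tilde K_t=\big(e^{-t\|\tilde x_i-\tilde x_j\|^2/2}\big)_{i,j}.$$

Random features for this kernel are the sine and cosine of $\gamma\langle z,\tilde x_i\rangle$, with fresh $z\sim N(0,I_k)$. The features of Li and Li (2021a) correspond to the $k$ choices $z=\sqrt k\,e_l$. Letting each feature mix all stored coordinates separates the number of features from the number of measurements.

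For a finite family $\mathcal Y=(Y_r)$ of Hermitian matrices and $N\succ0$, set

$$v(\mathcal Y;N)=\Big\|\sum_rY_rN^{-1}Y_r\Big\|_N .$$

For Hermitian $N$, define two such families:

$$\partial N=(\mathrm i\Delta_a\circ N)_{a\le d},\qquad\partial^2N=(\Delta_a\circ\Delta_b\circ N)_{a,b\le d}.$$

Neither depends on the diagonal of $N$.

**Definition 1 (Jet dimension).** *For $t>0$ and $\Gamma\in(0,\infty]$, let*

$$J_1(t)=t\,v(\partial K_t;M_t),\qquad J_2(t)=t^2\,v(\partial^2K_t;M_t),$$
$$J(t)=J_1(t)+J_2(t),\qquad J^*=\sup_{0<t\le\Gamma^2}J(t).$$

*We write $J(X,t)$ when the dataset must be specified.*

These quantities are invariant under isometries. To interpret them, consider $F=\sum_j\alpha_je^{-t\|\cdot-x_j\|^2/2}$. Up to scaling, $(\Delta_a\circ K_t)\alpha$ lists the values of $\partial F/\partial x_a$ on the data, and $\partial^2K_t$ plays the same role for second derivatives. So $J$ measures how many derivatives of *one* function are visible above the ridge level, while $s_\lambda$ counts all visible functions.

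## 4 Analysis

### 4.1 Approximation error

**Theorem 1 (One sketch for all bandwidths).** *Let $X$ be any $n$ points, $\Gamma\in(0,\infty]$ and $0<\lambda\le n$. If $k\ge C(1+J^*)L^4/\epsilon^2$, then with probability at least $1-\delta$,*

$$(1-\epsilon)M_t\preceq\tilde K_t+\lambda I\preceq(1+\epsilon)M_t\qquad\text{for all }0<t\le\Gamma^2.\tag{4}$$

On the same event, (4) holds for every larger ridge. By integration it also holds for every mixture $\int K_t\,d\mu(t)$, where $\mu$ is a probability measure on $(0,\Gamma^2]$. For $\Gamma=\infty$ this includes the Euclidean Laplace, Matérn and Cauchy kernels at all bandwidths.

**Corollary 1 (Quantization).** *Suppose also that $\|x_i\|\le1$ and $\Gamma<\infty$, and let $R=\sqrt{2\log(2nk/\delta)}$. Quantize each coordinate of $Gx_i$ uniformly on $[-R,R]$ with at least $\log_2\frac{2n\Gamma R}{\lambda\epsilon}$ bits. Then (4) holds for the quantized sketch with error $2\epsilon$ and probability at least $1-2\delta$.*

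*Proof.* With probability $1-\delta$ all coordinates lie in $[-R,R]$. Rounding then moves each $\tilde x_i$ by at most $\lambda\epsilon/(2n\Gamma)$. Each kernel entry moves by at most $\lambda\epsilon/n$, so the matrix moves by at most $\lambda\epsilon$ in operator norm. ∎

To prove Theorem 1, we factor $K_t$ into an entrywise product of much wider Gaussian kernels and replace the factors one at a time by random cosines. The part not yet replaced is a Gaussian kernel at a smaller $t$, and its jet dimension controls the next step. The supremum over bandwidths is therefore exactly the hypothesis the proof needs. Averaging over rotations then turns the cosine product into $\tilde K_t$.

Replacement arguments with geometrically decreasing weights appear in pseudorandomness (Kane, 2014). The final averaging is a Rao–Blackwell argument.

### 4.2 Monotonicity and stability

Part (b) below is a form of the operator Schwarz inequality (Lieb and Ruskai, 1974).

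**Lemma 1.**

*(a) The map $\mathcal Y\mapsto\sqrt{v(\mathcal Y;N)}$ is a norm. If $N\preceq\kappa N'$, then $v(\mathcal Y;N')\le\kappa^2v(\mathcal Y;N)$. If $N\succeq\lambda I$, then $v(\mathcal Y;N)\le\lambda^{-2}\sum_r\|Y_r\|_F^2$.*

*(b) If $W\succeq0$ has positive diagonal, then $v(W\circ\mathcal Y;W\circ N)\le v(\mathcal Y;N)$.*

*(c) Suppose $W=\int\psi_z\psi_z^*\,dz$ has positive diagonal, and each $\psi_z$ is supported on an index set where the principal submatrices of $\mathcal Y$ and $N$ satisfy $v\le\kappa$. Then $v(W\circ\mathcal Y;W\circ N)\le\kappa$.*

*Proof.* The quantity $\sqrt v$ is the operator norm of the column of blocks $N^{-1/2}Y_rN^{-1/2}$, which gives (a). Next, maximizing over the $y_r$ shows that $v(\mathcal Y;N)\le\kappa$ is equivalent to

$$2\operatorname{Re}\sum_ry_r^*Y_r\alpha\le\kappa\,\alpha^*N\alpha+\sum_ry_r^*Ny_r\qquad\text{for all }\alpha,y_r .$$

Apply this to $\bar\psi_z\circ\alpha$ and $\bar\psi_z\circ y_r$, and integrate over $z$. This proves (c). Writing $W$ as a sum of rank-one matrices proves (b). ∎

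Since $(u+u^2)e^{-u}\le1$ for $u\ge0$, and $M_{t'}=K_{t'-t}\circ M_t$ for $t'\ge t$, the lemma gives

$$J(t)\le n^2/\lambda^2,\qquad J(t')\le(t'/t)^2J(t)\quad(t'\ge t).$$

For the rest of this section let $D=4\max(1,J^*)$. Then

$$J(t)\le D\ \text{ on }(0,2\Gamma^2],\qquad D\le4e^{2L}.\tag{5}$$

**Lemma 2 (Changing the bandwidth).** *For $t,t'\in(0,2\Gamma^2]$,*

$$M_{t'}\preceq\exp\big(C\sqrt{DL}\,|\log(t'/t)|\big)M_t .$$

*Proof.* Let $\tau=t/2$, $\xi\sim N(0,I_d)$ and $U=\operatorname{diag}(e^{\mathrm i\sqrt\tau\langle\xi,x_j\rangle})$. Computing entrywise,

$$\mathbb E\,UM_\tau U^*=M_t,\qquad\mathbb E\,U(\mathrm i\sqrt\tau\Delta_\xi\circ K_\tau)U^*=-\tau|\Delta|^2\circ K_t=t\frac{dM_t}{dt}.$$

Let $\beta=\|\mathrm i\sqrt\tau\Delta_\xi\circ K_\tau\|_{M_\tau}$. By (1) and (5), $P(\beta>r)\le2ne^{-r^2/(2D)}$. Also $UM_\tau U^*\preceq(n+\lambda)I\preceq e^LM_t$. Hence, for every $\alpha$,

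$$\Big|t\frac{d}{dt}\alpha^*M_t\alpha\Big|\le\mathbb E\big[\beta\,\alpha^*UM_\tau U^*\alpha\big]\le\big(r+e^L\,\mathbb E(\beta-r)_+\big)\,\alpha^*M_t\alpha .$$

For $r=2\sqrt{DL}$ the factor in parentheses is at most $C\sqrt{DL}$. Integrate in $\log t$. ∎

### 4.3 Mean and variance of a cosine product

The next lemma describes one replacement step. Its variance is of order $\theta^2$ for a step of relative size $\theta$, because the cosine is even.

**Lemma 3.** *Let $\lambda I\preceq P\preceq(n+\lambda)I$, with $v(\partial P;P)\le D/\tau$ and $v(\partial^2P;P)\le D/\tau^2$. Let $0<w\le2\theta\tau$, $\xi\sim N(0,I_d)$ and $F=\cos(\sqrt w\Delta_\xi)\circ P$. There is a function $\beta=\beta(\xi)\in[0,L]$ such that*

$$e^{-\beta}P\preceq F\preceq e^\beta P,\qquad P(\beta>r)\le2ne^{-r^2/(4\theta D)},\tag{6}$$

$$\mathbb E\,(F-\mathbb EF)P^{-1}(F-\mathbb EF)\preceq2\theta^2D\,\mathbb E[e^{2\beta}]\,P.\tag{7}$$

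*Proof.* Let $U_s=\operatorname{diag}(e^{\mathrm is\sqrt w\langle\xi,x_j\rangle})$ and $\beta_0=\|\mathrm i\sqrt w\Delta_\xi\circ P\|_P$. The derivative of $U_sPU_s^*$ is $U_s(\mathrm i\sqrt w\Delta_\xi\circ P)U_s^*$, which lies between $\pm\beta_0U_sPU_s^*$. Integrating each quadratic form gives

$$e^{-\beta_0}P\preceq U_{\pm1}PU_{\pm1}^*\preceq e^{\beta_0}P .$$

The matrix $F$ is the average of these two conjugates. Both $F$ and $P$ lie between $\lambda I$ and $(n+\lambda)I$, so we may take $\beta=\min(\beta_0,L)$. The tail bound is (1), with variance at most $wD/\tau\le2\theta D$.

Fix $\alpha$. The function $\xi\mapsto P^{-1/2}F\alpha$ is even, so its nonconstant Hermite components have degree $q\ge2$. Taking the Hessian multiplies the squared $L^2$ norm of a degree-$q$ component by $q(q-1)\ge2$. Therefore

$$\mathbb E\|P^{-1/2}(F-\mathbb EF)\alpha\|^2\le\frac{w^2}2\,\mathbb E\sum_{a,b}\|P^{-1/2}(\Delta_a\circ\Delta_b\circ F)\alpha\|^2 .$$

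The matrix $\cos(\sqrt w\Delta_\xi)$ is positive semidefinite with unit diagonal, so Lemma 1(b) gives $v(\partial^2F;F)\le D/\tau^2$. Using $P^{-1}\preceq e^\beta F^{-1}$ and $F\preceq e^\beta P$, the sum is at most $e^{2\beta}(D/\tau^2)\,\alpha^*P\alpha$. This proves (7). ∎

**Proposition 1.** *For each $A\ge1$ there are $q\le C_ADL^4/\epsilon^2$ and positive weights $p_1,\dots,p_q$ summing to one with the following property. For every $t\le2\Gamma^2$ and independent $\xi_j\sim N(0,I_d)$, the matrix*

$$H(t)=\cos(\sqrt{tp_1}\Delta_{\xi_1})\circ\cdots\circ\cos(\sqrt{tp_q}\Delta_{\xi_q})$$

*satisfies $\mathbb E\big(\|H(t)-K_t\|_{M_t}-\epsilon\big)_+\le e^{-AL}$.*

*Proof.* For a large constant $B$ depending on $A$, set

$$\theta=\frac{\epsilon^2}{B^4DL^3},\qquad q=\lceil BL/\theta\rceil+1,\qquad r=\frac\epsilon{BL}.$$

Call a quantity *negligible* if it is at most $e^{-cBL}$ for all large $B$. By (5), multiplying by $q$, by $1/\theta$ or by $e^{O(L)}$ preserves this property.

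Let $t_j=t(1-\theta)^j$ for $0\le j<q$. Put $w_j=t_{j-1}-t_j$ for $1\le j<q$, $w_q=t_{q-1}$, and $p_j=w_j/t$. The $p_j$ do not depend on $t$. Let $H_j$ be the product of the first $j$ cosine matrices, with $H_0$ the all-ones matrix. Then

$$N_j=H_j\circ M_{t_j},\qquad0\le j<q,$$

is a martingale starting at $M:=M_t$.

*One step.* Condition on $\xi_1,\dots,\xi_{j-1}$ and let $P=H_{j-1}\circ M_{t_j}$. By Lemma 1(b) and (5), Lemma 3 applies with $\tau=t_j$ and $w=w_j$, whatever the earlier cosines were. Here $F=N_j$ and $\mathbb E_{j-1}F=N_{j-1}$.

Write $\beta_j$ for the variable in (6). The conditional probability of $\beta_j>r$ is at most $2ne^{-B^2L/4}$, which is negligible. Since $\beta_j\le L$, it follows that

$$\mathbb E_{j-1}e^{2\beta_j}\le2,\qquad\|N_{j-1}-P\|_P\le3r .$$

Suppose $\|N_{j-1}-M\|_M\le\epsilon$. Then $P\preceq2M$. By (6) and (7), the increment $V_j=M^{-1/2}(N_j-N_{j-1})M^{-1/2}$ satisfies

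$$\|V_j\|\le10r\ \text{ on }\{\beta_j\le r\},\qquad\mathbb E_{j-1}V_j^2\preceq16\theta^2D\,I .$$

In all cases $\|V_j\|\le n/\lambda$.

*Summing the steps.* Let $\nu$ be the first $j<q$ with $\|N_j-M\|_M>\epsilon$, or $\infty$ if there is none. Put

$$Y_j=V_j\mathbf 1\{\nu\ge j,\ \beta_j\le r\}.$$

As $\mathbb E_{j-1}V_j=0$, the norm of $\mathbb E_{j-1}Y_j$ is negligible. Apply (2) to $Y_j-\mathbb E_{j-1}Y_j$, with $R=20r$ and

$$\sigma^2=16q\theta^2D\le\frac{48\epsilon^2}{B^3L^2}.$$

Except with negligible probability, all partial sums have norm below $\epsilon/2$ and all $\beta_j\le r$. On that event, $\nu<\infty$ would give $\|N_\nu-M\|_M\le\epsilon$, a contradiction. So $\|N_{q-1}-M\|_M\le\epsilon$ except with negligible probability. This norm is always at most $n/\lambda$.

*The last factor.* It remains to bound

$$H_q+\lambda I-N_{q-1}=H_{q-1}\circ\big(\cos(\sqrt{w_q}\Delta_{\xi_q})-K_{w_q}\big).$$

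Consider an entry with squared distance $\rho$.

- If $t\rho\le4/\theta$, its expected absolute value is at most $w_q\rho\le(4/\theta)e^{-BL}$.
- If $t\rho>4/\theta$, then $w_j\rho\ge1$ for all $j\le1/\theta$. Each of these cosines has second moment $(1+e^{-2w_j\rho})/2\le0.6$. The expected absolute value is thus at most $2\cdot0.6^{\lfloor1/\theta\rfloor/2}$.

Both bounds are negligible. Summing over entries and dividing by $\lambda$ shows that the expected $M$-norm of the difference is negligible too. ∎

### 4.4 Proof of Theorem 1

Fix a large absolute constant $A$, and take $k\ge q$. Write $H(t;G)$ for the matrix of Proposition 1 built from the first $q$ rows of $G$.

A vector $z\sim N(0,I_k/k)$ has the same law as $\sqrt T\,O^Tu$. Here $T\sim\chi_k^2/k$, the matrix $O$ is Haar orthogonal, and $u=(\pm\sqrt{p_1},\dots,\pm\sqrt{p_q},0,\dots,0)$ has uniform random signs, all independent. The entries of $\tilde K_t$ are $\mathbb E_z\cos(\sqrt t\langle z,G(x_i-x_j)\rangle)$. Averaging over the signs first gives

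$$\tilde K_t=\mathbb E_{T,O}\,H(tT;OG).\tag{8}$$

For each fixed $O$, the matrix $OG$ is again standard Gaussian.

*A fixed bandwidth.* Except with probability $e^{-AL}$, we have $|T-1|\le C_A\sqrt{L/k}$. For such $T$, Lemma 2 and the assumption on $k$ give $\|M_{tT}-M_t\|_{M_t}\le\epsilon$. Hence

$$\|H(tT;OG)-K_t\|_{M_t}\le2\|H(tT;OG)-K_{tT}\|_{M_{tT}}+\epsilon .$$

For other $T$ the left side is at most $e^L$. Jensen's inequality in (8) and Proposition 1 yield

$$\mathbb E\big(\|\tilde K_t-K_t\|_{M_t}-3\epsilon\big)_+\le3e^{-(A-1)L}.$$

By Markov's inequality,

$$P\big(\|\tilde K_t-K_t\|_{M_t}>4\epsilon\big)\le3e^{-(A-2)L}.\tag{9}$$

*All bandwidths.* We may assume the points are not all equal. Let $\eta=(\epsilon\lambda/2n)^2$. Let $\mathcal T$ consist of the $t\in(0,\Gamma^2]$ at which some nonconstant entry of $K_t$ is a multiple of $\eta$, together with $\Gamma^2$ if it is finite. Entries are monotone in $t$, so $|\mathcal T|\le n^2/\eta+1=e^{O(L)}$. Every $t$ has a neighbor $t'\in\mathcal T$ such that $K_t$ and $K_{t'}$ differ by at most $\eta$ entrywise.

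With probability at least $1-\delta/2$, the projection preserves all squared distances within a factor 2 (Johnson and Lindenstrauss, 1984). Each entry of $\tilde K_t$ is then a fixed power, with exponent in $[1/2,2]$, of the corresponding entry of $K_t$. So $\tilde K_t$ and $\tilde K_{t'}$ differ by at most $2\sqrt\eta$ entrywise. Both matrix differences have operator norm at most $\epsilon\lambda$.

For $A$ large, a union bound of (9) over $\mathcal T$ costs at most $\delta/2$. We obtain $\|\tilde K_t-K_t\|_{M_t}\le8\epsilon$ for all $t\le\Gamma^2$. Rescaling $\epsilon$ completes the proof. ∎

### 4.5 Information loss of linear sketches

A decoder could have one particular dataset built into it, so an instance-wise lower bound must allow the data to vary slightly. We adjoin a translated copy of $X$ and apply a random linear distortion.

**Theorem 2 (Local minimax lower bound).** *Let $X$ be any dataset with $J^*\ge1$, and let $k\ge CJ^*L^4$. Choose $t_0\le\Gamma^2$ with $J(t_0)\ge J^*/2$, and set*

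$$Z=X\times\{0,t_0^{-1/2}\}\subset\mathbb R^{d+1},\qquad Z'=\Xi Z/\sqrt{2k}\subset\mathbb R^{2k},$$

*where $\Xi\in\mathbb R^{2k\times(d+1)}$ is standard Gaussian. Then:*

*(a) $J(Z,t)\le C(1+J(X,t))$ for all $t$.*

*(b) Let $S\in\mathbb R^{k\times2k}$ be fixed, or random and independent of $\Xi$. Every estimator $\hat K$ computed from $X$, $S$ and $SZ'$, possibly with independent randomness, satisfies*

$$\mathbb E\,\|\hat K-K_{t_0}(Z')\|^2_{M_{t_0}(Z')}\ge cJ^*/k .$$

For $\epsilon\le c/L^2$ we may take $k$ to be a small multiple of $J^*/\epsilon^2$. No sketch with at most $k$ rows then has root mean square error at most $\epsilon$.

The bound is matched, up to logarithms, on the same random data. If $S$ has orthonormal rows, both $Z'$ and $\sqrt2SZ'$ are Gaussian projections of $Z$. By (a) and Theorem 1, their kernel matrices are with high probability within relative error $\tilde O(\sqrt{J^*/k})$ of those of $Z$, for all $t\le\Gamma^2$.

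*Proof.* Rescale so that $t_0=1$, and index the new coordinate by $0$.

**Part (a).** We have $K_t(Z)=E_t\otimes K_t$, where $E_t$ is the kernel matrix of $\{0,1\}$. Also $E_t\otimes M_t\preceq2M_t(Z)$.

Up to signs, the families $\sqrt t\,\partial K_t(Z)$ and $t\,\partial^2K_t(Z)$ split into a bounded number of families $A\otimes\mathcal Y$. Here $\mathcal Y$ is $\{K_t\}$, $\sqrt t\,\partial K_t$ or $t\,\partial^2K_t$, and $A$ is one of

$$E_t,\qquad\mathrm i\sqrt t\,\Delta_0\circ E_t,\qquad t\,\Delta_0\circ\Delta_0\circ E_t .$$

Their $E_t$-norms are $1$, $\sqrt{t/(e^t-1)}$ and $t/(e^{t/2}-1)$, all at most 2. Since $v(A\otimes\mathcal Y;E_t\otimes M_t)=\|A\|_{E_t}^2\,v(\mathcal Y;M_t)$, Lemma 1(a) gives the claim.

**Part (b), step 1: a stable test vector.** One of $J_1(1)$ and $J_2(1)$ is at least $J^*/4$. Take a real vector $\alpha$ with $\alpha^TM_1\alpha=1$ that attains it. In the two cases, define respectively

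$$f(t)=\big(e^{-t/2}M_1^{-1/2}(\Delta_a\circ K_t)\alpha\big)_a\quad\text{or}\quad f(t)=\big(M_1^{-1/2}(\Delta_a\circ\Delta_b\circ K_t)\alpha\big)_{a,b}.$$

Then $\|f(1)\|^2\ge J^*/11$. We claim that for $T\sim\chi^2_{2k+2}/(2k)$,

$$\|\mathbb Ef(T)\|\ge\tfrac12\|f(1)\|.\tag{10}$$

Let $\ell=c/\sqrt{J^*L}\le1/4$. On $[1-\ell,1+\ell]$, Lemma 2 gives $M_t\preceq2M_1$. So $\|f(t)\|\le C\sqrt{J^*}$ there, by Lemma 1(a) and (5).

On the complex disc $|t-1|\le1/2$, the function $f$ is analytic with norm at most $Cn/\lambda$. Its Taylor polynomial of degree $O(L)$ therefore approximates it within $0.01$ on $[1-\ell,1+\ell]$. Bernstein's inequality says that $|g'(x)|\le\deg(g)\|g\|_\infty/\sqrt{1-x^2}$ for polynomials on $[-1,1]$. Applying it to each unit linear functional of the Taylor polynomial gives

$$\|f(t)-f(1)\|\le0.02+CL\sqrt{J^*}\,|t-1|/\ell\le\tfrac14\|f(1)\|\qquad\text{for }|t-1|\le c\ell/L .$$

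The variable $T$ leaves this range with probability at most $2\exp(-ck/(J^*L^3))$. This is below any prescribed power of $e^{-L}$ once the constant in the hypothesis is large. For all $t>0$ we have $\|f(t)\|\le C(n/\lambda)(1+1/t)$, and $\mathbb ET^{-2}\le C$. By Cauchy–Schwarz the exceptional event contributes at most $\|f(1)\|/4$ to $\mathbb E\|f(T)-f(1)\|$. This proves (10).

**Step 2: half of the distortion is invisible.** Condition on $S$ and on the decoder's randomness. Rotate $\mathbb R^{2k}$ so that the row space of $S$ lies in the first $k$ coordinates. Then $\hat K$ depends only on the first $k$ rows of $\Xi$.

Let $\alpha^+=(\alpha,0)$ and $M^+=M_1(Z)$, so that $(\alpha^+)^TM^+\alpha^+=1$. Put

$$F(\Xi)=(M^+)^{-1/2}K_1(Z')\alpha^+ .$$

The degree-two Hermite polynomials in a row $l>k$ are orthogonal to every function of the first $k$ rows. Bessel's inequality gives

$$\mathbb E\|\hat K-K_1(Z')\|_{M^+}^2\ge\frac12\sum_{l>k}\sum_{a,b}\Big\|\mathbb E\frac{\partial^2F}{\partial\Xi_{la}\partial\Xi_{lb}}\Big\|^2 .$$

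For a difference $u$ of two points of $Z$, a Gaussian integral gives

$$\mathbb E\frac{\partial^2e^{-\|\Xi u\|^2/(4k)}}{\partial\Xi_{la}\partial\Xi_{lb}}=-\frac{u_au_b}{2k}\Big(1+\frac{\|u\|^2}{2k}\Big)^{-k-1}=-\frac{u_au_b}{2k}\,\mathbb Ee^{-T\|u\|^2/2}.$$

Hence

$$\mathbb E\|\hat K-K_1(Z')\|_{M^+}^2\ge\frac1{8k}\sum_{a,b=0}^d\big\|(M^+)^{-1/2}(\Delta_a\circ\Delta_b\circ\mathbb EK_T(Z))\alpha^+\big\|^2 .$$

Now use $M^+\preceq2I_2\otimes M_1$. In the case of $J_2$, keep the terms with $a,b\ge1$ and the first block of coordinates. In the case of $J_1$, keep the terms with $a\ge1$, $b=0$ and the second block. Either way, (10) yields

$$\mathbb E\|\hat K-K_1(Z')\|_{M^+}^2\ge\frac{\|\mathbb Ef(T)\|^2}{16k}\ge\frac{J^*}{704k}.\tag{11}$$

**Step 3: changing the norm.** If $\|\hat K\|>5n$, its error in the $M_1(Z')$-norm is at least 1, and replacing it by $0$ does not increase that error. So assume $\|\hat K\|\le5n$. The error in the $M^+$-norm is then at most $7n/\lambda$.

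Apply Theorem 1 to $Z$ with accuracy $1/2$ and failure probability $\delta=c_1\lambda^2/(n^2k)$. Its logarithmic factor is $O(L+\log k)$. Its hypothesis follows from (a), from $k\ge CJ^*L^4$ and from $\log J^*\le2L$. Thus $M_1(Z')\preceq2M^+$ except with probability $\delta$, and

$$\mathbb E\|\hat K-K_1(Z')\|^2_{M^+}\le4\,\mathbb E\|\hat K-K_1(Z')\|^2_{M_1(Z')}+49c_1/k .$$

For small $c_1$, this and (11) prove (b). ∎

## 5 Examples

We first bound the jet dimension by familiar quantities. The use of hypercontractivity follows Kahn et al. (1988). Klartag and Regev (2011) used the same device to study sampling by random subspaces.

**Proposition 2.** *For every $t>0$:*

*(a) $J(t)\le CL^2s_\lambda(K_t)$.*

*(b) If $X$ lies in an affine subspace of dimension $m$, then $J(t)\le Cm^2L^2$.*

*(c) If $B_i$ is the ball of radius $C\sqrt{L/t}$ around $x_i$, then $J(X,t)\le1+C\max_iJ(X\cap B_i,t/2)$.*

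*Parts (a) and (b) also hold for subsets of $X$, with the same $L$.*

*Proof.* Rescale so that $t=1$. For $w\sim N(0,I_d)$ let $h(w)=M_1^{-1/2}(e^{\mathrm i\langle w,x_j\rangle})_j$. Then

$$\mathbb Ehh^*\preceq I,\qquad\mathbb E\|h\|^2=s_\lambda(K_1),\qquad\|h\|^2\le e^L .$$

After multiplication by $M_1^{-1/2}$ on both sides, the members of $\partial K_1$ and $\partial^2K_1$ become $\mathbb E[w_ahh^*]$ and $-\mathbb E[(w_aw_b-\mathbf 1_{a=b})hh^*]$. Fix a unit vector $u$ and let $p=1+1/L$.

(a) Put $f_j=h_j\,h^*u$. The two quadratic forms defining $J_1$ and $J_2$, evaluated at $u$, are $\sum_j\|\Pi_1f_j\|_2^2$ and $2\sum_j\|\Pi_2f_j\|_2^2$. With $1/r=1/p-1/2$, Hölder's inequality and interpolation between $L^2$ and $L^\infty$ give

$$\|f_j\|_p\le\|h_j\|_2\|h^*u\|_r\le e\|h_j\|_2 .$$

By (3), $J(1)\le e^2(L+2L^2)s_\lambda(K_1)$.

(b) Choose coordinates with $\Delta_a=0$ for $a>m$. The function $|h^*u|^2$ has $L^p$ norm at most $e$. By (3), each first-order matrix has norm at most $e\sqrt L$, and each second-order matrix has norm at most $\sqrt2eL$. At most $m$ and $m^2$ of them, respectively, are nonzero.

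(c) For $z\in\mathbb R^d$, let $\psi_z(j)$ be the square root of the density of $N(x_j,I/2)$ at $z$. Then $\int\psi_z\psi_z^T\,dz=K_{1/2}$. Let $x_{i(z)}$ be a data point nearest to $z$. Obtain $\psi_z'$ by setting to zero the coordinates $j$ with $\|x_j-x_{i(z)}\|>R$, and put $W=\int\psi_z'\psi_z'^T\,dz$.

If $z\sim N(x_j,I/2)$, a given point at distance more than $R$ from $x_j$ is at least as close to $z$ as $x_j$ with probability at most $e^{-R^2/4}$. So the removed part of each coordinate has squared $L^2$ norm at most $\eta=ne^{-R^2/4}$. By Cauchy–Schwarz, $W$ and $K_{1/2}$ differ by at most $2\sqrt\eta$ entrywise. For $R=C\sqrt L$ this implies $W\circ M_{1/2}\preceq2M_1$.

For $q=1,2$, write

$$\partial^qK_1=W\circ\partial^qK_{1/2}+(K_{1/2}-W)\circ\partial^qK_{1/2}.$$

By Lemma 1(a) and (c), the first family has $v(\cdot\,;M_1)\le16\max_iJ(X\cap B_i,1/2)$. The second has $v(\cdot\,;M_1)\le16\eta n^2/\lambda^2\le1/4$. The triangle inequality for $\sqrt v$ finishes the proof. ∎

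**Corollary 2.** *Take $\Gamma=\infty$.*

*(i) If $X$ lies in an affine subspace of dimension $m$, then $J^*\le Cm^2L^2$.*

*(ii) If every ball of $X$ is covered by $2^m$ balls of half the radius, then $J^*\le CL^2(nL/\lambda)^{m/(m+2)}$.*

*(iii) Let $X\subset\varphi([0,1]^m)$, where $\|\varphi(u)-\varphi(u')\|\ge\|u-u'\|/\Lambda$. Suppose $\varphi$ extends holomorphically to the complex $\rho$-neighborhood of the cube, with derivative of norm at most $\Lambda$. Then $J^*\le C_{m,\rho,\Lambda}L^{2+3m/2}$.*

*Proof.* Part (i) is Proposition 2(b). For the others, Proposition 2(a) and (c) reduce the task to bounding $s_\lambda(K_{t/2}(X\cap B_i))$. If a kernel matrix is the Gram matrix of vectors $\Phi_j$, then for any subspace $V$,

$$s_\lambda\le\dim V+\lambda^{-1}\sum_j\operatorname{dist}(\Phi_j,V)^2.\tag{12}$$

(ii) Rescale so that $t=1$, and let $R=C\sqrt L$ be the radius of $B_i$. For $N\ge1$, cover $X\cap B_i$ by at most $N$ balls of radius $2RN^{-1/m}$. Let $V$ be spanned by the feature vectors of their centers. Then (12) gives $s_\lambda\le N+4nR^2N^{-2/m}/\lambda$. Choose $N=(4nR^2/\lambda)^{m/(m+2)}$.

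(iii) Constants here depend on $m,\rho,\Lambda$. The Gaussian feature map $\Phi(x)=e^{-x^Tx/2}\bigoplus_qx^{\otimes q}/\sqrt{q!}$ is holomorphic on $\mathbb C^d$, with norm $e^{\|\operatorname{Im}x\|^2}$. So $u\mapsto\Phi(\sqrt{t/2}\,\varphi(u))$ is bounded by a constant on polydiscs of radius $r=c\min(1,t^{-1/2})$ centered in the cube.

The preimage of $B_i$ is covered by $O(L^{m/2})$ such polydiscs with the radius halved. On each of these, the Taylor polynomial of degree $O(L)$ in each variable has error at most $\sqrt{\lambda/n}$. Let $V$ be spanned by all the Taylor coefficients. Then (12) gives $s_\lambda=O(L^{3m/2})$. ∎

The exponents in (i) and (ii) cannot be improved.

**Subspaces.** Let $\lambda=1$, $m\ge6$ and $X=\{0\}\cup\{e_a+e_b:a<b\le m\}$. Let $\alpha$ be the indicator of the point $0$, divided by $\sqrt2$. For $a\ne b$, the vector $y=(\Delta_a\circ\Delta_b\circ K_1)\alpha$ has an entry $y_i=e^{-1}/\sqrt2$. Since $y^TM_1^{-1}y\ge y_i^2/2$, we get

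$$J_2(1)\ge\frac{m(m-1)}{4e^2}.$$

The set $Z'$ of Theorem 2 lies in a subspace of dimension $m+1$. So for data in an unknown subspace of that dimension, in a large enough ambient space and with $\epsilon\le c/L^2$, the minimax number of linear measurements is $m^2/\epsilon^2$ up to logarithms. Preserving distances takes only $O(m/\epsilon^2)$.

**Doubling sets.** Take a $2^m$-ary tree of depth $\ell$, with $N=2^{m\ell}$ leaves. Map the leaf with path $v_1,\dots,v_\ell$ to $\sum_j2^{-j}e_{v_j}$, and repeat each point $n/N$ times. This set satisfies the hypothesis of (ii). Put $\lambda=4^{-\ell}n/N$, so that $N=(n/\lambda)^{m/(m+2)}$.

We have $K_1\mathbf 1=\kappa\mathbf 1$ with $\kappa\ge0.7n$. For sibling leaves $a,a'$, the vector $u=\mathbf 1_a-\mathbf 1_{a'}$ is an eigenvector of $K_1$ with eigenvalue $\mu\le\lambda\le n/8$. The vector $y=(\Delta_a\circ K_1)\mathbf 1$ satisfies $u^Ty=(\kappa-\mu)2^{-\ell}n/N$. Hence

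$$y^TM_1^{-1}y\ge\frac{(u^Ty)^2}{u^TM_1u}\ge\frac{n^2}{16}.$$

Summing over leaves and using $\mathbf 1^TM_1\mathbf 1\le2n^2$ gives $J_1(1)\ge N/32$.

## 6 Discussions and Conclusions

The jet dimension determines, up to logarithmic factors, how many linear measurements a one-sketch-for-all scheme needs, in the sense of Theorems 1 and 2. Ordinary Gaussian projections attain this number, and the decoder is the ordinary Gaussian kernel. Features must distinguish all the regions of a dataset, whereas the same projections are reused in every region. This is why the number of measurements can fall far below the statistical dimension.

The results have the following limits.

- The two bounds differ by a factor $L^4$, and the lower bound requires $J^*\ge1$ and $\epsilon\le c/L^2$.
- The lower bound concerns linear measurements, and its hard datasets are not normalized. It does not cover schemes that also know the norms or other nonlinear statistics. The upper bound applies to normalized data as well.
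- The projection is data-independent, but choosing $k$ requires a bound on $J^*$, such as those in Corollary 2.
- The saving is in storage. We do not reduce the number of explicit features needed for training, and we do not show that the bit depth in Corollary 1 is optimal.
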